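# Non-Regular Full Trios with Decidable Inclusion for Safety Games over Infinite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based solvers for safety games over rational graphs represent winning sets by finite automata. What their teacher needs is a class of languages that is closed under rational relations and has decidable inclusion. It is known that the regular languages form the only such class that is closed under the Boolean operations. We show that this uniqueness fails as soon as complementation is dropped. We construct a class that strictly contains the regular languages, is effectively closed under rational relations, union, intersection, concatenation and shuffle, and has decidable inclusion. We then show that non-regular classes can solve more games. For every sound semi-algorithm for rational safety games, there is a game that it misses, that has no regular winning set, and that is solved by learning in a class closed under rational relations and union with decidable inclusion. This second class depends on the game, and we do not claim that it is closed under intersection. Both constructions are diagonalizations and give no complexity bounds.

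## I. Introduction

We study which classes of languages can represent winning sets of safety games over infinite graphs. Following regular model checking [2], Neider and Topcu [1] encode vertices as words and edges as a rational relation. A learner conjectures a finite automaton, and a teacher either accepts it as a winning set or returns a counterexample. The method succeeds exactly when the game has a *regular* winning set.

The teacher uses regularity for only two purposes: to compute images under rational relations and to decide inclusions. A class closed under rational relations is called a *full trio*. Any effective full trio with decidable inclusion could therefore replace the regular languages, for all rational games at once.

The available evidence suggests that there is no such replacement. Inclusion is undecidable even for weak extensions of finite automata, such as one-counter nets [8]. Moreover, Zetzsche, Kuske and Lohrey [3] proved that a Boolean closed full trio containing one non-regular language contains the entire arithmetical hierarchy.

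The teacher, however, never needs complements. We prove that replacements exist.

1. **A non-regular class (Theorem 1).** There is a class strictly larger than the regular languages that has decidable inclusion and is effectively closed under rational relations, union, intersection, concatenation and shuffle. By [3], complementation cannot be added to this list.
2. **More games (Theorem 2 and Corollary 1).** Take any recursively enumerable set of rational safety games that have winning sets. Some game outside this set has no regular winning set, but has a winning set in an effective union-closed full trio with decidable inclusion. The full trio depends on the game. Thus the framework of [1] can be strictly extended, and no single choice of class solves all the games that the other choices solve.

Our languages are accepted by automata that add up counters and finally check that no counter lies in a fixed set $K\subseteq\mathbb N$. We build $K$ in stages, settling one inclusion at each stage.

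The obstacle is that it is undecidable whether one automaton can always reproduce the counts of another [7]. We get around it with a pruning lemma. If the counts can always be reproduced, then each can either be reproduced with bounded delay or be steered out of any prescribed residue class of large modulus. The first alternative can be verified by a finite automaton. The second becomes just as useful once the undecided part of $K$ is confined to one residue class.

*Related Work.* The closest results are the theorem of [3] and its analogue for infinite words [4]. General criteria for undecidability in language families go back to Hartmanis and Hopcroft [5]. Ginsburg and Goldstine [6] showed that the intersection-closed full AFL generated by a unary language of density one does not contain all recursively enumerable languages. Our generators are languages of this kind. Non-regular classes used in verification, such as those of [9], [10], retain decidability by giving up closure under arbitrary rational relations. To our knowledge, no non-regular full trio with decidable inclusion was known.

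Filiot, Jecker, Löding and Winter [11] studied inclusion of transducers up to bounded delay and showed that it captures inclusion in the finite-valued case. Our pruning lemma is a counterpart for counters that makes no assumption on valuedness. Its proof combines the sunflower lemma [13] with a finite-tree argument reminiscent of [12]. We also use the finite extension method [14] and Conway's encoding of counter machines [15].

## II. Rational Safety Games and Counting Automata

This section recalls the games of [1] and introduces our automata.

*a) Basic Notation.* Let $\mathbb N_+=\mathbb N\setminus\{0\}$, and let $v_p$ denote the $p$-adic valuation. A set $X\subseteq\mathbb N$ is *regular* if $\{a^n\mid n\in X\}$ is regular, that is, if $X$ is ultimately periodic. A relation on words is *rational* if a finite transducer accepts it. We write $E(L)$ for the image of a language $L$ under a relation $E$.

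*b) Safety Games.* A *rational safety game* consists of disjoint regular languages $V_0,V_1$ of vertices with union $V$, a rational edge relation $E\subseteq V\times V$, and regular sets $I\subseteq F\subseteq V$ of initial and safe vertices. Player $\sigma$ chooses the successor at vertices in $V_\sigma$. Player 0 wants every play from $I$ to remain in $F$.

**Definition 1.** A *winning set* is a language $W$ such that
$$I\subseteq W,\qquad W\subseteq F,\qquad W\cap V_0\subseteq E^{-1}(W),\qquad E(W\cap V_1)\subseteq W .$$

*c) Counting Automata.* A *counting automaton* with $k\ge1$ counters is an NFA, possibly with $\varepsilon$-transitions, in which each transition carries a vector in $\mathbb N^k$. The *value* of a path is the sum of its vectors. A vector *avoids* $K\subseteq\mathbb N$ if none of its entries lies in $K$.

**Definition 2.** The language $L_K(\mathcal A)$ consists of the words on which $\mathcal A$ has an accepting run whose value avoids $K$. The class of all these languages is $\mathcal C(K)$. The subclass defined with one counter is $\mathcal C_1(K)$.

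We put $W_K=\{a^n\mid n\notin K\}$. We call $K$ *thin* if $0\notin K$ and $K$ has density zero.

**Lemma 1.** *Let $0\notin K$. Both $\mathcal C_1(K)$ and $\mathcal C(K)$ contain $W_K$ and all regular languages, and both are effectively closed under union and under images of rational relations. The class $\mathcal C(K)$ is also effectively closed under intersection, concatenation and shuffle.*

*Proof.* A counter that is never incremented imposes no condition, and counting the input letters yields $W_K$. For union, take the disjoint union of the automata. For images, take the product with the transducer. For the other three operations, use the usual NFA constructions with disjoint sets of counters. ∎

An automaton with one counter is a transducer with one unary tape, so $\mathcal C_1(K)$ is exactly the full trio generated by $W_K$.

**Lemma 2.** *From a counting automaton $\mathcal A$ one can compute an $\varepsilon$-free counting automaton $\mathcal A'$ with the same number of counters such that $L_K(\mathcal A')=L_K(\mathcal A)\#$ for all thin $K$. Here $\#$ is a new letter.*

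*Proof.* For a set $X$ of states, let $Z(X)$ be the set of counters incremented on some closed $\varepsilon$-path through a state of $X$. Let $\mathcal A_X$ simulate the runs of $\mathcal A$ that visit exactly the states in $X$, omitting all increments of counters in $Z(X)$. We claim that $L_K(\mathcal A)=\bigcup_X L_K(\mathcal A_X)$.

The inclusion from left to right holds because $0\notin K$. Conversely, take an accepting run of $\mathcal A$ that visits exactly $X$ and whose counters outside $Z(X)$ end outside $K$. We can insert closed $\varepsilon$-paths whose total value has support exactly $Z(X)$. Insert each of them $N$ times. For each counter in $Z(X)$, the numbers $N$ that put it in $K$ have density zero. Hence some $N$ gives a value that avoids $K$.

All closed $\varepsilon$-paths of $\mathcal A_X$ have value zero, so its $\varepsilon$-paths have finitely many values. Merge each $\varepsilon$-path with the letter that follows it, or with the final $\#$. ∎

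*d) Comparing Two Automata.* For $\varepsilon$-free counting automata $\mathcal A$ and $\mathcal B$ we use the following notation throughout. Let $\Gamma$ be the set of transitions of $\mathcal A$, and let $D_{\mathcal A}\subseteq\Gamma^*$ be the regular set of its accepting runs. For $\pi\in\Gamma^*$, let $f(\pi)$ be the sum of the vectors in $\pi$. We let $\mathcal B$ read $\pi$ by reading the letters that label its transitions. We write $R(\pi)$ for the finite set of values of accepting runs of $\mathcal B$ on $\pi$.

Then $L_K(\mathcal A)\subseteq L_K(\mathcal B)$ holds if and only if
$$\text{for every }\pi\in D_{\mathcal A}\text{ such that }f(\pi)\text{ avoids }K,\text{ some element of }R(\pi)\text{ avoids }K. \tag{1}$$

**Example 1.** On the input $a^n$, with $n>0$ even, let $\mathcal A$ add 2 for each letter. Let $\mathcal B$ add 3 for each letter of a guessed prefix and 1 for each remaining letter. Then (1) holds for every $K$, because $\mathcal B$ can switch in the middle. A finite automaton cannot check this reason, since the two counters drift arbitrarily far apart. If $K\subseteq4\mathbb N$, there is a second reason that it can check: $\mathcal B$ can produce both $n$ and $n+2$, and one of them is not divisible by 4.

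## III. The Learning Framework

We isolate what the framework of [1] requires of its conjectures.

**Definition 3.** A *representation* is a decidable set of descriptions of languages such that

1. every NFA can be translated effectively into a description;
2. unions and images under rational relations can be computed on descriptions; and
3. inclusion between described languages is decidable.

**Lemma 3.** *Every representation admits a computable teacher for all rational safety games, and a learner that terminates with a winning set whenever some winning set has a description.*

*Proof.* Intersection with a regular language is the image under a rational relation. Hence the four conditions of Definition 1 are decidable inclusions. Membership is a special case of inclusion, so the teacher can find a word $u$ violating a failed condition by enumeration. As in [1], it returns $u$ as a positive or negative counterexample for the first two conditions. For the last two it returns $u$ together with an NFA for $E(\{u\})$. This means that a conjecture containing $u$ must contain some, respectively every, successor of $u$.

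Consistency of a description with a counterexample is decidable. The learner always conjectures the first description consistent with all counterexamples so far (compare [17]). No conjecture is repeated, and a description of a winning set is never excluded. ∎

## IV. A Generic Pruning Lemma

We now show that the behavior in Example 1 is general.

A *$\mathbb Z^k$-automaton* is an $\varepsilon$-free NFA with state set $Q$, a finite set of initial pairs in $Q\times\mathbb Z^k$, and a weight in $\mathbb Z^k$ on each transition. A run is a sequence $(q_0,z_0),\dots,(q_r,z_r)$ that starts in an initial pair and adds the weight of each transition taken. It is *accepting* if $q_r$ is final. Coordinate $j$ is *$d$-tight* in the run if $|z_t[j]|\le d$ for all $t$ and $z_r[j]=0$.

**Lemma 4 (Pruning).** *Let $D$ be a regular language. Suppose that a $\mathbb Z^k$-automaton has, on every word of $D$, an accepting run ending with the zero vector. Then there is a number $d$ with the following property. For all $w\in D$, all $m>d$ and all $\tau\colon Q\to\mathbb Z^k$, there is an accepting run on $w$, ending in some $(q,z)$, in which every coordinate $j$ is $d$-tight or satisfies $z[j]\not\equiv\tau(q)[j]\pmod m$.*

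*Proof.* Add a disjoint automaton with zero weights for the complement of $D$. This adds no accepting runs on words of $D$, so we may assume that $D$ contains all words.

A *token* is a pair $(q,z)$ with $q\in Q$ and $z\in(\mathbb Z\cup\{*\})^k$, where $*+i=*$ for every integer $i$. The token *covers* a word $u$ if some $u$-labelled path from $q$ to a final state has a weight $v$ with $z+v\in\{0,*\}^k$. Each word is covered by only finitely many tokens.

A set of tokens is *universal* if every word is covered by one of its members. The set of initial pairs is universal. So is the set of successors of a universal set under any letter.

*Step 1: For each $n$ there are finitely many minimal universal sets of size at most $n$.* Build a tree of sets with root $\emptyset$. At a non-universal node $C$ with $|C|<n$, fix a word that $C$ does not cover. For each token $x$ covering that word, give $C$ the child $C\cup\{x\}$. This tree is finite.

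If $U$ is universal and $|U|\le n$, we can descend from the root through subsets of $U$ until we reach a universal node. If $U$ is minimal, that node is $U$.

*Step 2: Large sets can be shortened.* A *sunflower* consists of $k+1$ distinct tokens, called petals, with the same state and the same positions of $*$, such that in each coordinate their entries are either all equal or pairwise distinct. Its *core* is the token that has the common entry in coordinates of the first kind and $*$ in those of the second kind. The core covers every word that a petal covers. Hence replacing a sunflower by its core preserves universality and decreases the size of a set.

By [13], any family of more than $k!\,k^k$ sets of size $k$ has $k+1$ members whose pairwise intersections all coincide. Apply this to the sets $\{(j,z[j])\mid 1\le j\le k\}$. It follows that every set of more than
$$n=|Q|\,2^k\,k!\,k^k$$
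tokens contains a sunflower.

For this $n$, let $b$ bound the absolute values of all integer entries in the initial pairs, in the minimal universal sets of size at most $n$, and in the successors of those sets. Put $d=2b$.

*Step 3: Following a word.* Fix $w=\gamma_1\cdots\gamma_r$ and $m>d$. To *prune* a finite universal set, replace sunflowers by their cores until at most $n$ tokens remain, and then pass to a minimal universal subset. Obtain $C_0$ by pruning the set of initial pairs. Obtain $C_t$ by pruning the set of $\gamma_t$-successors of $C_{t-1}$. All integer entries that occur in this process lie in $[-b,b]$.

Let $(q,z)$ be any token that occurs while $C_t$ is constructed, and let $c\in\mathbb Z^k$. We claim that there is a run on $\gamma_1\cdots\gamma_t$, ending in some $(q,y)$, such that for every $j$:

- if $z[j]\ne *$, then $y[j]=z[j]$ and coordinate $j$ stays in $[-b,b]$;
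- if $z[j]=*$, then $y[j]\not\equiv c[j]\pmod m$.

We use induction on the order in which tokens are created. The claim is clear for initial pairs. For a successor along a transition of weight $v$, apply the claim to its predecessor and $c-v$.

For a core, consider a coordinate $j$ in which the petals differ. Their entries are distinct modulo $m$, since $m>2b$. So at most one of them is congruent to $c[j]$. There are at most $k$ such coordinates and $k+1$ petals. Hence some petal is incongruent to $c$ in all these coordinates. Apply the claim to that petal and $c$.

Finally, $C_r$ covers the empty word. It therefore contains a token $(q,z)$ with $q$ final and $z\in\{0,*\}^k$. The claim with $c=\tau(q)$ gives the required run. ∎

We never need to test the hypothesis of Lemma 4 or to know $d$ in advance. The lemma serves only to prove that certain searches terminate.

## V. A Non-Regular Representation

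We build $K$ from finite pieces of information.

**Definition 4.** A *commitment* is a pair $(P,m)$ with $m\ge2$ and $P\subseteq\{1,\dots,m-1\}$. A set $K$ *honors* it if
$$P\subseteq K\subseteq P\cup m\mathbb N_+ .$$
A commitment $(P',m')$ *refines* $(P,m)$ if $m$ divides $m'$ and $P\subseteq P'\subseteq P\cup m\mathbb N_+$.

A set that honors a refinement also honors the original commitment.

### A. Settling One Inclusion

**Lemma 5.** *Given a commitment $(P,m)$ and $\varepsilon$-free counting automata $\mathcal A,\mathcal B$, one can compute a refinement and an answer to the question whether $L_K(\mathcal A)\subseteq L_K(\mathcal B)$. The answer is correct for every $K$ that honors the refinement.*

*Proof.* Let $\mathcal A$ have $\ell$ counters and $\mathcal B$ have $k$ counters, and write $f=(f_1,\dots,f_\ell)$. Let $D$ be the regular set of all $\pi\in D_{\mathcal A}$ for which $f(\pi)$ avoids $P$. Put
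$$U(\pi)=m\mathbb N_+\setminus\{f_1(\pi),\dots,f_\ell(\pi)\}.$$
We search in parallel for two kinds of objects.

- A *refutation* is a word $\pi\in D$ such that every vector in $R(\pi)$ has an entry in $P\cup U(\pi)$.
- A *confirmation* is a positive multiple $m'$ of $m$ such that, on every $\pi\in D$, the automaton $\mathcal B$ has an accepting run in which each counter satisfies one of the following:
  - (i) it ends outside $P\cup m'\mathbb N_+$;
  - (ii) it stays within distance $m'$ of one fixed counter of $\mathcal A$ and ends equal to that counter.

Being a refutation is decidable. For fixed $m'$, a finite automaton can check (i) and (ii), so being a confirmation is an inclusion between regular languages.

Suppose we find a refutation $\pi$. Obtain $P'$ by adding to $P$ all entries of vectors in $R(\pi)$ that lie in $U(\pi)$. Choose a multiple $m'$ of $m$ larger than all elements of $P'$ and all $f_i(\pi)$. If $K$ honors $(P',m')$, then $f(\pi)$ avoids $K$ and no vector in $R(\pi)$ does. We return $(P',m')$ and "no".

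Suppose we find a confirmation $m'$. Let $K$ honor $(P,m')$, and let $\pi\in D_{\mathcal A}$ be such that $f(\pi)$ avoids $K$. Then $\pi\in D$, and every counter satisfying (i) or (ii) ends outside $K$. So (1) holds. We return $(P,m')$ and "yes".

It remains to show that a confirmation exists if no refutation does. Build a $\mathbb Z^k$-automaton over $\Gamma$ as follows. It guesses a partial map $\iota$ from $\{1,\dots,k\}$ to $\{1,\dots,\ell\}$, stores it in its state, and simulates $\mathcal B$. Let $o_j$ denote counter $j$ of $\mathcal B$. Coordinate $j$ accumulates $o_j-f_{\iota(j)}$ if $\iota(j)$ is defined, and stays zero otherwise. Using its finite control, the automaton accepts exactly if

- the run of $\mathcal B$ is accepting,
- every $o_j$ ends outside $P$, and
- every $o_j$ with $\iota(j)$ undefined ends outside $m\mathbb N_+$.

Since no $\pi\in D$ is a refutation, each $\pi\in D$ has an accepting run that ends with the zero vector. Take $d$ from Lemma 4 and a multiple $m'>d$ of $m$.

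Given $\pi\in D$, apply Lemma 4 with modulus $m'$. Use $\tau(q)[j]=-f_{\iota(j)}(\pi)$, where $\iota$ is the map stored in $q$, and use $0$ where $\iota(j)$ is undefined. Consider counter $j$ in the resulting run. If $\iota(j)$ is undefined, then (i) holds by the acceptance condition. If $\iota(j)$ is defined and coordinate $j$ is $d$-tight, then (ii) holds. In the remaining case $o_j\not\equiv0\pmod{m'}$ and $o_j\notin P$, so (i) holds. Thus $m'$ is a confirmation. ∎

### B. Correctness of the Construction

> **Algorithm 1: Constructing $K$**
>
> 1. Start with $(P,m)=(\emptyset,2)$.
> 2. For each pair of counting automata, in some effective order:
>    - make both automata $\varepsilon$-free by Lemma 2;
>    - refine $(P,m)$ by Lemma 5 and record the answer;
>    - replace $(P,m)$ by $(P\cup\{m\},2m)$.
>
> The set $K$ is the union of all sets $P$ that occur.

**Theorem 1.** *There is a decidable thin set $K$ such that $W_K$ is not regular and inclusion is decidable in $\mathcal C(K)$. Hence $\mathcal C(K)$ is a representation that strictly contains the regular languages and is effectively closed under intersection, concatenation and shuffle.*

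*Proof.* Each commitment in Algorithm 1 refines the previous one, so $K$ honors all of them. The moduli tend to infinity, so $K$ is thin. It is decidable because $K\cap[0,m)=P$ at every stage.

Every iteration adds an element, so $K$ is infinite. An infinite regular set of numbers has positive density. Therefore neither $K$ nor $W_K$ is regular.

To decide an inclusion, run Algorithm 1 until it has treated the given pair and return the recorded answer. It is correct by Lemmas 2 and 5. Lemma 1 supplies the closure properties. ∎

## VI. Representations That Solve More Games

Every commitment of Section V is honored by a finite set. Thus every inclusion that holds in Theorem 1 also holds for some regular choice of $K$. To solve new games, we make $K$ closed under the steps of a game, which forces infinitely many numbers into $K$ at once.

### A. The Games

**Definition 5.** A *clocked system* is a finite set of rules $(X,\lambda)$, where $X\subseteq\mathbb N_+$ is regular, $\lambda$ is a positive rational number with $v_2(\lambda)=1$, and $\lambda X\subseteq\mathbb N$. We write $n\to\lambda n$ for $n\in X$. The set of numbers reachable from $P$ in zero or more steps is $\mathrm{Post}(P)$.

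Every step increases $v_2$ by one. For finite $P$, the set $\mathrm{Post}(P)$ is therefore decidable, and $\mathrm{Post}(P)\setminus2^s\mathbb N$ is finite and computable.

Let $\Lambda$ be the set of products of multipliers of rules, including the empty product. Only finitely many $\lambda\in\Lambda$ satisfy $v_2(\lambda)\le s$. For $\lambda\in\Lambda$ put
$$Y_\lambda=\{n\in\mathbb N\mid n/\lambda\in\mathbb N\text{ and }n/\lambda\to^*n\}.$$
For $n>0$, such a path has exactly $v_2(\lambda)$ steps. Going through the finitely many rule sequences of that length shows that $Y_\lambda$ is effectively regular.

Let $\mathcal M$ be a deterministic two-counter machine, started with empty counters. Consider the following counter program. It keeps the state of $\mathcal M$ in its finite control and repeats these four lines forever.

1. Empty the two registers that hold the counters of $\mathcal M$, and reset $\mathcal M$ to its initial state.
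2. While $r>0$, decrement $r$ and increment $r'$. Then increment $r'$ once more.
3. While $r'>0$, decrement $r'$, increment $r$, and perform one step of $\mathcal M$ unless it has halted.
4. Execute `down` if $\mathcal M$ has halted, and `up` otherwise.

Assign distinct primes, all at least 5, to the control locations and registers. A positive integer is *well formed* if exactly one location prime divides it, and does so exactly once. The exponents of the register primes are the register contents.

If $n$ is well formed and divisible by 3, let $n\to2\rho n$, where the fraction $\rho$ changes the exponents as the next instruction prescribes. In addition to changing the location, `up` multiplies by 3 and `down` divides by 3. Other numbers have no successor. Both the applicability of a step and the fraction $\rho$ depend only on $n$ modulo a fixed number, so this is a clocked system. Let $n_0$ be three times the prime of the first location.

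The game $\mathfrak G_{\mathcal M}$ has $V_0=\{\varepsilon\}$ and $V_1=a^+$. Its edges are all self-loops and the reversed steps, that is, the pairs $(a^{n'},a^n)$ with $n\to n'$. Its initial and safe vertices are
$$I=\{a^n\mid 3\nmid n\},\qquad F=a^*\setminus\{a^{n_0}\}.$$
This game is rational and finitely branching. By Definition 1, for $K\subseteq\mathbb N_+$,
$$W_K\text{ is a winning set}\iff n_0\in K\subseteq3\mathbb N\text{ and }\mathrm{Post}(K)=K. \tag{2}$$

**Lemma 6.** *If $\mathcal M$ halts, then $\mathfrak G_{\mathcal M}$ has no winning set. If $\mathcal M$ does not halt, then:*

1. *$\mathrm{Post}(\{n_0\})\subseteq3\mathbb N_+$;*
2. *$\mathrm{Post}(6^{h+1}\mathbb N_+)\subseteq6^h\mathbb N_+$ for all $h$;*
3. *$\mathrm{Post}(P)\setminus6^h\mathbb N$ is finite and computable for every finite $P$ and every $h$.*

*Proof.* Each loop decrements a register that it does not increment. So line 4 is reached from every configuration of the program. A round that begins at the start of line 1 simulates $\mathcal M$ faithfully, whatever the registers contained.

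From $n_0$, round $t$ simulates $t$ steps. If $\mathcal M$ halts, all sufficiently late rounds execute `down`, so the path from $n_0$ reaches a number not divisible by 3. Player 1 wins by following this path backwards.

Suppose that $\mathcal M$ does not halt. A path can then execute `down` only at the end of its first, possibly incomplete, round. The path from $n_0$ never executes it. This gives the first two statements. Every infinite path executes `up` infinitely often. Hence the path from any number either ends or reaches a multiple of $6^{h+1}$, and the third statement follows from the second. ∎

### B. Pruning in a Clocked System

If $K$ is closed under $\to$, then $f(\pi)\notin K$ implies $o\notin K$ for every $o\to^*f(\pi)$. The single equation $f=o$ is thus replaced by infinitely many equations $f=\lambda o$. We show that finitely many of them suffice.

Fix a clocked system, a finite set $P\subseteq\mathbb N_+$, two $\varepsilon$-free automata $\mathcal A,\mathcal B$ with one counter each, and a regular set $D\subseteq D_{\mathcal A}$. We write $o$ for the counter of $\mathcal B$. A word $\pi\in D$ is now called a *refutation* if
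$$f(\pi)\notin\mathrm{Post}(P\cup R(\pi)).$$
A number $s$ *settles* $\pi$ if one of the following holds:

- **(a)** $f(\pi)\le s$ and $f(\pi)\in\mathrm{Post}(P)$;
- **(b)** $R(\pi)\not\subseteq\mathrm{Post}(P)\cup2^s\mathbb N$;
- **(c)** for some $\lambda\in\Lambda$ with $v_2(\lambda)\le s$ and $f(\pi)\in Y_\lambda$, there is an accepting run of $\mathcal B$ on $\pi$ along which $f-\lambda o$ stays in $[-s,s]$ and ends at $0$.

Being a refutation is decidable. The words settled by a given $s$ form an effectively regular set. For (c), note that there are finitely many $\lambda$ and that $f-\lambda o$ has bounded denominator.

**Lemma 7.** *If $D$ contains no refutation, then some $s$ settles every word of $D$.*

*Proof.* Suppose that for each $s\ge2$ there is a word $\pi_s\in D$ that $s$ does not settle.

First, $f(\pi_s)>s$. Otherwise, since $\pi_s$ is not a refutation, either (a) holds or $o\to^*f(\pi_s)$ for some $o\in R(\pi_s)$. In the latter case $f(\pi_s)=\lambda o$, where $\lambda$ is the product of the multipliers on a path of at most $s$ steps. Both $f$ and $\lambda o$ stay in $[0,s]$ along the run, so (c) holds.

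Second, (b) fails, and $\mathrm{Post}(P)\setminus2^h\mathbb N$ is finite for every $h$. So the following holds along any infinite set of indices $s$:
$$\text{if }o_s\in R(\pi_s)\text{ and }o_s\to\infty,\text{ then }o_s\to0\text{ in the 2-adic topology.} \tag{3}$$

*Step 1: Cutting the words.* Fix a 2-adic integer $\theta\notin\mathbb Q$. Let $\theta_s$ be its residue modulo the largest power of two not exceeding $s/2$. Then $\theta_s\le s/2$. Moreover, $\theta_s$ tends to $\theta$ 2-adically and hence to infinity in the usual sense.

Write $\pi_s=x_sy_s$, where $x_s$ is the shortest prefix with $f(x_s)\ge\theta_s$, and put $\varphi_s=f(x_s)$. The difference $\varphi_s-\theta_s$ is bounded. Restrict $s$ to an infinite set on which the following are constant:

- the difference $\varphi_s-\theta_s$;
- the residual language $x_s^{-1}D$;
- the set $Q'$ of states of $\mathcal B$ from which $y_s$ can lead to a final state.

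Then $\varphi_s$ has a 2-adic limit $\varphi\notin\mathbb Q$. Let $D'$ consist of the words $u\in x_s^{-1}D$ that can lead to a final state from exactly the states in $Q'$. This language is regular and contains every $y_s$.

Call a triple $(q,\lambda,c)\in Q'\times\Lambda\times\mathbb Q$ *present at $s$* if $\mathcal B$ has a path on $x_s$ from an initial state to $q$ with value $(\varphi_s-c)/\lambda$. There are countably many triples. By passing to a diagonal subsequence, we may assume that each triple is either present at all large $s$ or absent at all large $s$. Let $C$ be the set of triples of the first kind.

*Step 2: $C$ is finite.* Let $(q,\lambda,c)$ and $(q,\lambda',c')$ belong to $C$. Let $g_s$ be the value of some path on $y_s$ from $q$ to a final state. For large $s$, both
$$\frac{\varphi_s-c}{\lambda}+g_s\qquad\text{and}\qquad\frac{\varphi_s-c'}{\lambda'}+g_s$$
lie in $R(\pi_s)$, and both tend to infinity. By (3), their difference tends to zero 2-adically. Hence $(\varphi-c)/\lambda=(\varphi-c')/\lambda'$. Since $\varphi$ is irrational, $\lambda=\lambda'$ and $c=c'$. So $C$ contains at most one triple for each state.

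Restrict $s$ once more, so that all triples of $C$ are present at every $s$. We also require, for each $\lambda$ occurring in $C$, that $\varphi_s$ lies beyond the threshold of $Y_\lambda$ and is constant modulo its period. For these $\lambda$, the condition $\varphi_s+f(u)\in Y_\lambda$ is now a regular property of $u$ that does not depend on $s$.

*Step 3: $C$ accounts for all of $D'$.* We claim that for every $u\in D'$ there are $(q,\lambda,c)\in C$ and a path on $u$ from $q$ to a final state, of value $g$ say, such that
$$c+f(u)-\lambda g=0\qquad\text{and}\qquad\varphi_s+f(u)\in Y_\lambda. \tag{4}$$

Fix $u$. The numbers $N_s=\varphi_s+f(u)$ converge 2-adically to $\varphi+f(u)\ne0$, so $v_2(N_s)$ is bounded. The word $x_su$ lies in $D$ and is not a refutation. Thus $N_s$ is reachable from an element of $P\cup R(x_su)$, in a number of steps bounded independently of $s$. Since $N_s\to\infty$, this element lies in $R(x_su)$ for large $s$.

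Choose a run with this value. Let $q\in Q'$ be its state after $x_s$, let $g$ be its value on $u$, and let $\lambda$ be the product of the multipliers on the way to $N_s$. These data range over a finite set, so they are the same for infinitely many $s$. At those $s$, the triple $(q,\lambda,\lambda g-f(u))$ is present and $N_s\in Y_\lambda$. The triple therefore belongs to $C$, which proves (4).

*Step 4: Pruning.* Let $e\in\mathbb N_+$ be a common denominator of all $\lambda$ and $c$ occurring in $C$. Define a $\mathbb Z$-automaton as follows. It chooses $(q,\lambda,c)\in C$, starts with weight $ec$, and simulates $\mathcal B$ from $q$ while adding the increments of $e(f-\lambda o)$. It accepts $u$ if $\mathcal B$ reaches a final state and $\varphi_s+f(u)\in Y_\lambda$.

By (4), Lemma 4 applies to this automaton and $D'$. Take its bound $d$ and a power of two $m>d$. For each $s$, apply the lemma to $y_s$, with modulus $m$ and with $\tau$ constantly equal to $e\,f(\pi_s)$.

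Let the resulting run start from $(q,\lambda,c)\in C$. Prepend a path on $x_s$ that witnesses the presence of this triple. We obtain an accepting run of $\mathcal B$ on $\pi_s$ with some value $o_s\ge(\varphi_s-c)/\lambda$. The final weight of the $\mathbb Z$-automaton is
$$e\,f(\pi_s)-e\lambda\,o_s .$$
Since $C$ is finite, $o_s\to\infty$. By (3), $m$ divides $o_s$ for large $s$. The final weight is then congruent to $e\,f(\pi_s)$ modulo $m$, so Lemma 4 forces the run to be $d$-tight.

Hence $f-\lambda o$ ends at zero and has absolute value at most $d$ along $y_s$. Along $x_s$, its absolute value is at most $\varphi_s+|c|\le s/2+O(1)$. Also $f(\pi_s)\in Y_\lambda$, and $v_2(\lambda)$ is bounded. So (c) holds for large $s$, contradicting the choice of $\pi_s$. ∎

### C. Correctness of the Construction

**Theorem 2.** *If $\mathcal M$ does not halt, then there is a decidable thin set $K$ such that $W_K$ is a winning set of $\mathfrak G_{\mathcal M}$ and $\mathcal C_1(K)$ is a representation.*

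*Proof.* A commitment is now a pair $(P,h)$ with $P\subseteq\mathbb N_+$ finite and $h\ge1$. A set $K$ honors it if $K$ is closed under $\to$ and
$$\mathrm{Post}(P)\subseteq K\subseteq\mathrm{Post}(P)\cup6^h\mathbb N_+ . \tag{5}$$
We start with $(\{n_0\},1)$ and treat all pairs $\mathcal A,\mathcal B$ of automata with one counter in turn, after applying Lemma 2.

Let $(P,h)$ be the current commitment. By Lemma 6(3), the set $Z=\mathrm{Post}(P)\cup6^{h+1}\mathbb N_+$ is effectively regular. Hence so is
$$D=\{\pi\in D_{\mathcal A}\mid R(\pi)\subseteq Z\}.$$
Search in parallel for a refutation in $D$ and for a number that settles all of $D$. By Lemma 7, the search terminates.

Suppose we find a refutation $\pi$. Put $P'=P\cup R(\pi)$ and choose $h'>h$ with $6^{h'}>f(\pi)$. By Lemma 6(2), $\mathrm{Post}(P')\subseteq\mathrm{Post}(P)\cup6^h\mathbb N_+$. Every $K$ that honors $(P',h')$ contains $R(\pi)$ but not $f(\pi)$. We record "no" and continue with $(P',h')$.

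Suppose we find a number $s$ that settles all of $D$. Put $h'=\max(h+1,s)$, and let $K$ honor $(P,h')$. Consider $\pi\in D_{\mathcal A}$ with $f(\pi)\notin K$. We show that some element of $R(\pi)$ lies outside $K$.

- If $\pi\notin D$, this follows from $K\subseteq Z$.
- Case (a) is impossible, since $\mathrm{Post}(P)\subseteq K$.
- In case (b), it follows from $K\subseteq\mathrm{Post}(P)\cup2^s\mathbb N$.
- In case (c), some $o\in R(\pi)$ satisfies $o\to^*f(\pi)$. Since $K$ is closed under $\to$, we have $o\notin K$.

Thus (1) holds. We record "yes" and continue with $(P,h')$.

From one commitment to the next, the lower bound in (5) can only grow and the upper bound can only shrink. So the union $K$ of the lower bounds honors every commitment. Since $h\to\infty$, the set $K$ is thin. It is decidable because it agrees with $\mathrm{Post}(P)$ below $6^h$ at every stage. The recorded answers decide inclusion in $\mathcal C_1(K)$, which is therefore a representation by Lemma 1.

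Finally, the first commitment and Lemma 6(1) give $n_0\in K\subseteq3\mathbb N$. By (2), $W_K$ is a winning set. ∎

**Corollary 1.** *Let $\mathcal G$ be a recursively enumerable set of rational safety games, each of which has a winning set. Then there are a rational safety game $\mathfrak G\notin\mathcal G$ without a regular winning set and a representation whose learner solves $\mathfrak G$. This learner also solves every game that has a regular winning set. The game $\mathfrak G$ is finitely branching and uses a one-letter alphabet.*

*Proof.* The games with a regular winning set are recursively enumerable, so we may add them to $\mathcal G$. By Lemma 6, $\{\mathcal M\mid\mathfrak G_{\mathcal M}\in\mathcal G\}$ is a recursively enumerable set of non-halting machines. The set of all non-halting two-counter machines is not recursively enumerable [16]. Hence $\mathfrak G_{\mathcal M}\notin\mathcal G$ for some non-halting $\mathcal M$. Apply Theorem 2 and Lemma 3. ∎

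The games solved with any one representation form a recursively enumerable set. Thus every representation misses a game that another representation solves. Since Player 0 makes no choices in $\mathfrak G_{\mathcal M}$, the same conclusion holds for inductive invariants of rational transition systems.

## VII. Conclusion

Closure under rational relations and decidable inclusion do not characterize the regular languages, even together with union, intersection, concatenation and shuffle. Moreover, some non-regular full trios with decidable inclusion solve strictly more safety games than finite automata do, and no representation solves all the games that the others solve.

Our sets $K$ are constructed by diagonalization, so the results concern the limits of the learning approach and do not yield a practical solver. Three questions remain open. Can closure under Kleene star be added to Theorem 1? Can closure under intersection be added to Theorem 2? Is there a naturally defined set $K$ with these properties and an explicit complexity bound?
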